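# Worst-case constants of low-order penalty equations for semidefinite linear complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao, Luo and Xiu (2016) showed that, under the Cartesian P-property, low-order penalty equations approximate a semidefinite linear complementarity problem with error at most $C/\lambda^k$. We bound the worst-case $C$ from both sides. Suppose that the block orders have sum $n\ge4$ and product $\Pi$, the data are integers bounded by $H\ge n^{48}$, and the power penalty is used. Then $\log C/(k\log H)$ lies between two fixed positive powers of $n\Pi$, up to constant factors. Along one sequence of block structures it equals $\Pi^{2+o(1)}$. With $m$ blocks of order two, $\lambda$ may have to be doubly exponential in $m$ before the error drops to one, whatever $k$ is and even if the transformation is monotone.

**Keywords:** Semidefinite linear complementarity problem; Low-order penalty equation; Cartesian P-property; Lower bound; Bit size

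## 1. Introduction

The semidefinite linear complementarity problem (SDLCP), introduced by Kojima, Shindoh and Hara [12], extends the linear complementarity problem (LCP) to matrix variables. Low-order penalty methods replace such a problem by one nonlinear equation. Wang and Yang [15] obtained the rate $O(\lambda^{-k})$ for a class of LCPs. The approach was later carried over to nonlinear problems [10], to second-order cones [8,9,13] and, by Zhao, Luo and Xiu [16], to the SDLCP.

To use such a rate, one must know when it takes effect. For a P-matrix LCP or a strongly monotone SDLCP with integer data, standard determinant estimates show that a parameter $\lambda$ of polynomial bit size suffices. The hypothesis of [16], the Cartesian P-property, covers both cases and the block structures between them. Can the theorem of [16] be strengthened to give the same guarantee? We show that this is possible exactly when the product of the block orders is polynomially bounded.

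Let $\mathbb S$ be the space of real symmetric block-diagonal matrices with blocks of orders $n_1,\dots,n_m$, and put
$$n=n_1+\dots+n_m,\qquad \Pi=n_1n_2\cdots n_m .$$
Given a linear map $\mathcal L:\mathbb S\to\mathbb S$ and $Q\in\mathbb S$, the SDLCP asks for $X^*$ with
$$X^*\succeq0,\qquad Y^*:=\mathcal L(X^*)+Q\succeq0,\qquad\langle X^*,Y^*\rangle=0. \tag{1}$$
The penalty equations of [16] are
$$\mathcal L(X)+Q=\lambda\,g(X)^{1/k},\qquad\lambda>1,\quad k\ge1. \tag{2}$$
Here $g$ acts on eigenvalues. It is continuous and non-increasing, vanishes on $[0,\infty)$, and satisfies $g(t)\ge-t$ on $[-a,0)$ for some $a>0$. The *power penalty* is $g(t)=\max\{-t,0\}$. Under the Cartesian P-property, the solution $X_\lambda$ of (2) satisfies $\|X_\lambda-X^*\|_F\le C/\lambda^k$ for large $\lambda$ [16].

An instance has *height at most $H$* if the entries of $Q$, and the coefficients of the entries of $\mathcal L(X)$ as linear forms in the $X_{ij}$ ($i\le j$), are integers of modulus at most $H$. For the power penalty, let $C_k(H)$ be the supremum of $\lambda^k\|X_\lambda-X^*\|_F$ over all $\lambda>1$ and all Cartesian P instances on $\mathbb S$ of height at most $H$. Our main result is that, for every block structure with $n\ge4$, every $H\ge n^{48}$ and every $k\ge1$,
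$$\frac1{20}(n\Pi)^{1/63}\ \le\ \frac{\log C_k(H)}{k\log H}\ \le\ 16\,n^2\,\Pi^4. \tag{3}$$
The lower bound uses monotone transformations, and it has a counterpart for every $g$ in the family (2). The exponents in (3) do not match. However, we prove a finer upper bound, and it is attained up to the power $1+o(1)$ along an explicit sequence of block structures.

The closest earlier lower bound is Khachiyan's semidefinite program, in which repeated squaring forces doubly exponential solutions; see Pataki and Touzov [14]. We borrow the idea of iterated powers. That example does not apply here, because the optimality system of a semidefinite program is skew-symmetric and lacks the Cartesian P-property. It also gains only a square per step, whereas (3) requires large blocks to produce high powers.

As for upper bounds, singly exponential estimates for the LCP extend even to the handicap of sufficient matrices [6]. General real algebraic bounds have exponents that are exponential in the number $N$ of variables [11], or of the form $N^{O(m)}$ for $m$ quadrics [7]. Neither is polynomial in $n\Pi$. Our proof uses block contractions, as in Doyle's structured singular value [5] and, for scalar blocks, in [4]. It also uses the device of passing to the lowest-order term of a perturbed polynomial [2,11].

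Section 2 collects preliminary results. Sections 3 and 4 prove the upper and lower estimates. Section 5 combines them and gives examples.

We write $X_\nu$ for the $\nu$th block of $X$, and $X=X_+-X_-$ for its decomposition into orthogonal positive semidefinite parts. The trace and spectral norms are $\|\cdot\|_1$ and $\|\cdot\|_2$. Norms of linear maps are induced by the Frobenius and Euclidean norms. The $E_{ij}$ are matrix units. Finally,
$$N_\nu=\frac{n_\nu(n_\nu+1)}2,\qquad N=\sum_\nu N_\nu\le n^2,\qquad\Omega=\prod_{\nu:\,n_\nu\ge2}4N_\nu\le\Pi^4 .$$

## 2. Preliminary results

### 2.1. The Cartesian P-property

**Definition 2.1** ([3]). $\mathcal L$ has the *Cartesian P-property* if
$$\alpha(\mathcal L):=\min_{\|X\|_F=1}\max_\nu\,\langle X_\nu,\mathcal L_\nu(X)\rangle>0 .$$
It is *monotone* if $\langle X,\mathcal L(X)\rangle\ge0$ for all $X$.

**Theorem 2.1** ([3]). *If $\mathcal L$ has the Cartesian P-property, then (1) has exactly one solution for each $Q$.*

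For such an $\mathcal L$, let $\beta$ be the least constant for which
$$\langle U_\nu,Y_\nu\rangle\le0\ \text{ for all }\nu\quad\Longrightarrow\quad\|U\|_F\le\beta\,\|Y-\mathcal L(U)\|_F, \tag{4}$$
and put $\bar\beta=1+\beta+\beta\|\mathcal L\|$.

**Lemma 2.1.** $\beta\le1/\alpha(\mathcal L)\le m\bar\beta^2$.

**Proof.** Write $\alpha=\alpha(\mathcal L)$. Under the premise of (4), some $\nu$ satisfies
$$\alpha\|U\|_F^2\le\langle U_\nu,\mathcal L_\nu(U)-Y_\nu\rangle\le\|U\|_F\|\mathcal L(U)-Y\|_F .$$
This gives the first inequality.

Now let $X$ attain the minimum in Definition 2.1, and put $Z=\mathcal L(X)$. Set $(U_\nu,Y_\nu)=(0,Z_\nu)$ if $\|X_\nu\|_F\le\sqrt\alpha$, and $(U_\nu,Y_\nu)=(X_\nu,\,Z_\nu-\alpha X_\nu/\|X_\nu\|_F^2)$ otherwise. The premise of (4) holds, and both $\|U-X\|_F$ and $\|Y-Z\|_F$ are at most $\sqrt{m\alpha}$. Hence $1\le\|U\|_F+\sqrt{m\alpha}\le\bar\beta\sqrt{m\alpha}$. ∎

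### 2.2. The penalty equation

Put $f=\lambda g^{1/k}$. If $X$ and $Z$ have eigenvalues $\xi_i,\zeta_j$ and orthonormal eigenvectors $x_i,z_j$, then
$$\langle f(X)-f(Z),X-Z\rangle=\sum_{i,j}\big(f(\xi_i)-f(\zeta_j)\big)(\xi_i-\zeta_j)(x_i^Tz_j)^2\le0. \tag{5}$$
This also holds block by block. Moreover $f(X)\succeq0$ and $f(X)X_+=0$. The next lemma is a form of the convergence theorem of [16] with explicit constants.

**Lemma 2.2.** *Let $\mathcal L$ have the Cartesian P-property. Then (2) has exactly one solution $X_\lambda$, and*
$$\|X_\lambda-X^*\|_F\le\bar\beta\,\|(X_\lambda)_-\|_F .$$
*If $\lambda a^{1/k}>\bar\beta\|Q\|_F$, then $\|(X_\lambda)_-\|_F\le(\bar\beta\|Q\|_F/\lambda)^k$.*

**Proof.** By (4), every zero of $\mathcal L(X)+Q-\theta f(X)$ with $0\le\theta\le1$ satisfies $\|X\|_F\le\beta\|Q\|_F$. Since $\mathcal L$ is nonsingular, homotopy invariance of the degree gives a solution. Uniqueness follows from (5). The matrix $Y_\lambda=f(X_\lambda)$ satisfies $\|Y_\lambda\|_F\le\bar\beta\|Q\|_F$.

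The pair $U=(X_\lambda)_+-X^*$, $Y=Y_\lambda-Y^*$ satisfies the premise of (4), and $Y-\mathcal L(U)=-\mathcal L((X_\lambda)_-)$. This proves the first estimate.

Under the condition on $\lambda$, each negative eigenvalue $\xi$ of $X_\lambda$ has $g(\xi)<a\le g(-a)$. So $\xi>-a$ and $|\xi|\le g(\xi)=(f(\xi)/\lambda)^k$. Summing squares proves the second estimate. ∎

## 3. The upper bound

Let $\mathcal L$ have the Cartesian P-property and height at most $H$. Represent $U$ by the vector $u\in\mathbb R^N$ of its entries $U_{ij}$, $i\le j$. Represent $Y$ by the vector $y$ with entries $Y_{ii}$ and $2Y_{ij}$, $i<j$. Then $\langle U_\nu,Y_\nu\rangle=u_\nu^Ty_\nu$, and $\mathcal L$ becomes an integer matrix $L$ with entries of modulus at most $2H$.

Let $\mathcal B$ be the compact convex set of block-diagonal matrices $\Delta$ with blocks of orders $N_\nu$ and $\|\Delta\|_2\le1$. The inequalities $u_\nu^Ty_\nu\le0$ say that $\|u_\nu+y_\nu\|\le\|u_\nu-y_\nu\|$. So they all hold if and only if
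$$u+y=\Delta(u-y)\quad\text{for some }\Delta\in\mathcal B. \tag{6}$$
By the Cartesian P-property, $G_\Delta=(I-\Delta)+(I+\Delta)L$ is nonsingular on $\mathcal B$. Hence (6) together with $y=Lu+b$ has a unique solution $u=S_\Delta b$, and $S_\Delta$ is smooth in $\Delta$. Define the continuous function
$$\varphi(b,c)=\max_{\Delta\in\mathcal B}c^TS_\Delta b .$$

**Lemma 3.1.** *Let $\Delta$ attain $\varphi(b,c)$, and put $u=S_\Delta b$ and $y=Lu+b$. There are $w,z\in\mathbb R^N$ with $w+L^Tz=c$ such that each block is of one of the following types:*

- (A) $u_\nu=y_\nu=0$;
- (B) $w_\nu=z_\nu=0$;
- (C) $u_\nu^Ty_\nu=0$, $w_\nu=\theta_\nu y_\nu$ *and* $z_\nu=\theta_\nu u_\nu$ *for some real* $\theta_\nu$.

**Proof.** Let $\pi=G_\Delta^{-T}c$, $w=(I-\Delta^T)\pi$ and $z=(I+\Delta^T)\pi$. Then $w+L^Tz=c$. Put $q=u-y$. Differentiating (6) in a direction $\dot\Delta$ gives $G_\Delta\dot u=\dot\Delta q$, so $c^T\dot u=\pi^T\dot\Delta q$. Optimality over the convex set $\mathcal B$ yields
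$$\pi_\nu^T\Delta_\nu q_\nu=\|\pi_\nu\|\,\|q_\nu\|\quad\text{for all }\nu .$$
If $q_\nu=0$ we obtain (A), and if $\pi_\nu=0$ we obtain (B). Otherwise put $t=\|\pi_\nu\|/\|q_\nu\|$. Equality in the Cauchy–Schwarz inequality gives $\pi_\nu=t(u_\nu+y_\nu)$ and $\Delta_\nu^T\pi_\nu=t(u_\nu-y_\nu)$. It follows that $\|u_\nu+y_\nu\|=\|u_\nu-y_\nu\|$, and (C) holds with $\theta_\nu=2t$. ∎

For a scalar block we replace (C) by the two types $u_\nu=z_\nu=0$ and $y_\nu=w_\nu=0$, which cover it. Every type other than (C) is then a coordinate subspace of dimension $2N_\nu$. A *pattern* is a choice of one type for each block.

We use Siegel's lemma [1, Lemma 2.9.1]: a system of $\mu$ homogeneous linear equations in $\mu'>\mu$ unknowns, with integer coefficients of modulus at most $B\ge1$, has a nonzero integer solution whose entries have modulus at most $(\mu'B)^{\mu/(\mu'-\mu)}$.

**Lemma 3.2.** *Let $b_0,c_0$ be signed unit coordinate vectors, and let $T=(4N+2)\Omega$. For each pattern $\omega$ there is a nonzero integer polynomial $\Psi_\omega$ in $2N+1$ variables, with coefficients of modulus at most $(16N^2H)^T$, such that*
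$$\Psi_\omega\big(c_0^Tu,\ \ y-Lu-b_0,\ \ w+L^Tz-c_0\big)=0$$
*at every point $(u,y,w,z)$ of pattern $\omega$.*

**Proof.** We look for $\Psi_\omega$ of degree at most $T$. It has $\mu'=\binom{T+2N+1}{2N+1}\le4^T$ unknown coefficients.

Give each block $2N_\nu$ base variables. For type (C) these are $u_\nu,y_\nu$, and for the other types they are the free coordinates. In each block of type (C), substitute $w_\nu=\theta_\nu y_\nu$ and $z_\nu=\theta_\nu u_\nu$. Then replace $u_{\nu,1}y_{\nu,1}$ by $-\sum_{i\ge2}u_{\nu,i}y_{\nu,i}$ as often as possible. It suffices to make every coefficient of the resulting polynomial vanish. These conditions are linear equations in the unknowns, with integer coefficients of modulus at most
$$B=(2NH+2)^TN^{T/2}\le(4N^2H)^T .$$

We count the equations. Let $t_\nu$ be the degree of a resulting monomial in the base variables of block $\nu$, so that $\sum t_\nu\le T$. For given $t_\nu=t$, a block not of type (C) contributes at most $\binom{t+2N_\nu-1}{2N_\nu-1}$ monomials. In a block of type (C), the degree in $\theta_\nu$ is at most $t$, and one of $u_{\nu,1},y_{\nu,1}$ is absent. Such a block contributes at most
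$$2(t+1)\binom{t+2N_\nu-2}{2N_\nu-2}\le4N_\nu\binom{t+2N_\nu-1}{2N_\nu-1}$$
monomials. The number of equations is therefore
$$\mu\le\Omega\binom{T+2N}{2N}=\frac{(2N+1)\,\Omega}{T+2N+1}\,\mu'\le\frac{\mu'}2 .$$
Siegel's lemma gives a solution bounded by $\mu'B\le(16N^2H)^T$. ∎

**Theorem 3.1.** *Let $n\ge2$, and let $(\mathcal L,Q)$ be a Cartesian P instance of height at most $H$. Put $\overline K=(16n^4H)^{4n^2\Omega}$. Then $\alpha(\mathcal L)\ge\overline K^{-2}$, and every equation (2) with $\lambda a^{1/k}>\overline K$ satisfies*
$$\|X_\lambda-X^*\|_F\le\overline K^{\,k+1}/\lambda^k .$$
*For the power penalty this holds for all $\lambda>1$.*

**Proof.** Fix $b_0,c_0$ as in Lemma 3.2, and put $\varphi_0=\varphi(b_0,c_0)$. Let $\Psi_\omega^\flat$ be the nonzero homogeneous part of $\Psi_\omega$ of lowest degree in its last $2N$ variables.

For $\xi\in\mathbb R^{2N}$, apply Lemma 3.1 at $(b,c)=(b_0,c_0)+\epsilon\xi$. Along some sequence $\epsilon\downarrow0$ the pattern $\omega$ is constant, so $\Psi_\omega(c_0^Tu,\epsilon\xi)=0$. The vectors $u$ stay bounded, and hence $c_0^Tu\to\varphi_0$. Dividing by the lowest power of $\epsilon$ and passing to the limit gives $\Psi_\omega^\flat(\varphi_0,\xi)=0$.

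Thus the polynomial $\prod_\omega\Psi^\flat_\omega(\varphi_0,\cdot)$ vanishes identically, and so does one of its factors. Therefore $\varphi_0$ is a root of a nonzero univariate integer polynomial whose coefficients are among those of some $\Psi_\omega$. Cauchy's root bound gives $|\varphi_0|\le2(16N^2H)^T$.

Varying $b_0$ and $c_0$, we see that this number bounds every entry of every $S_\Delta$. Returning to Frobenius norms, $\beta\le4N(16N^2H)^T$. Since $\|\mathcal L\|\le\sqrt2NH$, we get $\bar\beta\le(16N^2H)^{T+1}$. Also $T+2\le4n^2\Omega$ and $\|Q\|_F\le nH$. So $\sqrt m\,\bar\beta$ and $\bar\beta\|Q\|_F$ are both at most $\overline K$. Now apply Lemmas 2.1 and 2.2. For the power penalty, $a$ may be taken arbitrarily large. ∎

## 4. The lower bound

Throughout this section $n\ge4$, and $h\ge n^6$ is an integer. Let $\mathbb S_\circ$ consist of the matrices in $\mathbb S$ whose first row and column vanish. It is a block-diagonal space with orders $n_1-1,n_2,\dots,n_m$, and we denote its identity matrix by $I_\circ$.

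### 4.1. From approximate solutions to penalty errors

**Definition 4.1.** A *$\gamma$-amplifier* is a monotone Cartesian P transformation $\mathcal A$ on $\mathbb S_\circ$, with integer coefficients and $\|\mathcal A\|\le h^7$, for which there are $U,W\succeq0$ in $\mathbb S_\circ$ satisfying
$$\langle U,W\rangle=0,\qquad\operatorname{tr}W\le\operatorname{tr}U=1,\qquad\|\mathcal A(U)-W\|_F\le h^{-\gamma}.$$

**Lemma 4.1.** *Let $\mathcal A$ be a $\gamma$-amplifier and let $b>0$. Suppose that $X\in\mathbb S_\circ$ and $Y=\mathcal A(X)-bI_\circ$ satisfy $Y\succeq0$, $\langle X,Y\rangle\le0$ and $X\succeq-\frac b2I_\circ$. Then $\|X\|_1\ge bh^\gamma/20$.*

**Proof.** Clearly $X\ne0$. For $t>0$,
$$\langle X-tU,Y-tW\rangle\le-t\langle X,W\rangle\le tb/2 .$$
By monotonicity,
$$0\le\langle X-tU,\mathcal A(X-tU)\rangle\le\frac{tb}2+b(\operatorname{tr}X-t)+th^{-\gamma}(\|X\|_F+t).$$
Taking $t=4\|X\|_1$ gives $b/4\le5h^{-\gamma}\|X\|_1$. ∎

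**Theorem 4.1.** *Suppose that a $\gamma$-amplifier exists with $\gamma\ge2$, and put $K=h^{\gamma/2}$. There are two monotone Cartesian P instances on $\mathbb S$, of height at most $h^8$, with the following properties. They hold for every equation (2), with $\varepsilon=\|X_\lambda-X^*\|_F$.*

1. *In the first instance $X^*=0$. If $\varepsilon\le1$, then $\varepsilon\ge K\|(X_\lambda)_-\|_2$ and $g(-\varepsilon/K)\ge\lambda^{-k}$.*
2. *In the second instance $\alpha(\mathcal L)\le1/K$. If $\varepsilon\le1$, then $g(-\varepsilon)\ge(K/\lambda)^k$.*

For the power penalty, the two instances give $\varepsilon\ge\min\{1,K/\lambda^k\}$ and $\varepsilon\ge\min\{1,(K/\lambda)^k\}$, respectively. The first shows that a large constant need not come from a large solution.

**Proof.** Write $X=x_0E_{11}+X'+X_\circ$, where $X'$ is the off-diagonal part of the first row and column and $X_\circ\in\mathbb S_\circ$. Define
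$$\mathcal L^\pm(X)=(x_0\mp2\operatorname{tr}X_\circ)E_{11}+X'+\mathcal A(X_\circ)\pm2x_0I_\circ .$$
These maps have height at most $h^8$, and
$$\langle X,\mathcal L^\pm(X)\rangle=x_0^2+\|X'\|_F^2+\langle X_\circ,\mathcal A(X_\circ)\rangle\ge0 .$$
If all block products $\langle X_\nu,\mathcal L^\pm_\nu(X)\rangle$ are nonpositive, then $x_0=0$ and $X'=0$. The block products then equal those of $\mathcal A$ at $X_\circ$, so $X_\circ=0$. Thus both maps have the Cartesian P-property. Note also that $K\ge h\ge n^6$.

*First instance.* Take $\mathcal L^+$ and $Q=2h^7E_{11}$, so that $X^*=0$. Let $X=X_\lambda$ and $Y=f(X)$. Equation (2) gives $Y'=X'$. Applying (5) with $Z=(I-2E_{11})X(I-2E_{11})$ gives $4\langle X',Y'\rangle\le0$. Hence $X'=0$, and (2) splits into
$$f(x_0)=2h^7+x_0-2\operatorname{tr}X_\circ,\qquad f(X_\circ)=\mathcal A(X_\circ)+2x_0I_\circ .$$
If $\varepsilon\le1$, then
$$f(x_0)\ge2h^7-1-2\sqrt n>h^7+2\ge\|f(X_\circ)\|_2 .$$
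Since $f$ is non-increasing, $x_0$ is the least eigenvalue of $X$, and $\eta:=-x_0=\|X_-\|_2$ is positive. Lemma 4.1 applies to $X_\circ$ with $b=2\eta$. It gives $\varepsilon\ge\eta K^2/(10\sqrt n)\ge K\eta$. Finally,
$$g(-\varepsilon/K)\ge g(-\eta)=(f(x_0)/\lambda)^k\ge\lambda^{-k}.$$

*Second instance.* Take $\mathcal L^-$ and $Q=-I_\circ$. The solution of the SDLCP with data $(\mathcal A,-I_\circ)$ on $\mathbb S_\circ$ also solves (1), so it is $X^*$. By Lemma 4.1, $\operatorname{tr}X^*\ge K^2/20$. Then (4) and Lemma 2.1 give
$$1/\alpha(\mathcal L^-)\ge\|X^*\|_F/\|Q\|_F\ge K^2/(20n)\ge K .$$
If $\varepsilon\le1$, the $(1,1)$ entry of $f(X_\lambda)$ is at least $2\operatorname{tr}X^*-1-2\sqrt n\ge K$. Since $X_\lambda\succeq-\varepsilon I$, that entry is at most $f(-\varepsilon)=\lambda g(-\varepsilon)^{1/k}$. ∎

**Lemma 4.2.** *An $(n-2)$-amplifier always exists.*

**Proof.** Define $\Gamma$ on $\mathbb R^{n-1}$ by $(\Gamma x)_i=x_i-hx_{i+1}$ for $i<n-1$ and $(\Gamma x)_{n-1}=x_{n-1}$. Let $\mathcal A$ act as $\Gamma^T\Gamma$ on the diagonal entries and as the identity on the others. It is positive definite. Take $W=0$ and $U$ proportional to $\operatorname{diag}(1,h^{-1},\dots,h^{-(n-2)})$. ∎

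### 4.2. Forcing a high power with few blocks

The Cartesian P-property sees only one quadratic form per block. We therefore need a bounded number of quadratic conditions that force a long sequence to be geometric.

For symmetric $2\times2$ matrices put
$$[M,M']=\langle M,\operatorname{adj}M'\rangle=M_{11}M'_{22}+M_{22}M'_{11}-2M_{12}M'_{12}.$$
Let $d\ge2$, $D=2d-2$ and $v=(v_0,\dots,v_{2d})\in\mathbb R^{2d+1}$. Define
$$M_i=\begin{pmatrix}v_i&v_{i+1}\\v_{i+1}&v_{i+2}\end{pmatrix}\quad(0\le i\le D),\qquad\widehat M=\begin{pmatrix}v_0&v_d\\v_d&v_{2d}\end{pmatrix}.$$
Abbreviate $[M_i,M_j]$ to $[i,j]$, and put
$$q_1=\sum_{i=0}^{D-1}[i,i+1],\qquad q_2=\sum_{i=1}^{D}[i,i].$$

**Lemma 4.3.** *Suppose that $[0,0]=[D,D]=[0,D]=q_1=0$. Then $q_2\le0$. If $q_2=0$, then either $v_i=v_0s^i$ for some real $s$ and all $i$, or $v_0=\dots=v_{2d-1}=0$.*

**Proof.** The matrices $M_0$ and $M_D$ are singular, say $M_0=\pm xx^T$ and $M_D=\pm yy^T$. Since $[0,D]=\pm(x_1y_2-x_2y_1)^2$ vanishes, they have a common unit null vector $(\sigma,\tau)$. Put $w_i=\sigma v_i+\tau v_{i+1}$. Then $w_0=w_1=w_D=w_{D+1}=0$. The hypotheses give
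$$q_2=\sum_{i=0}^{D-1}[\sigma M_i+\tau M_{i+1},\,\sigma M_i+\tau M_{i+1}]=2\sum_{i=0}^{D-1}(w_iw_{i+2}-w_{i+1}^2)=-\sum_{i=0}^{D-1}(w_{i+2}-w_i)^2 .$$
If $q_2=0$, all $w_i$ vanish. The two alternatives correspond to $\tau\ne0$ and $\tau=0$. ∎

We also need the identity
$$[\widehat M,\widehat M]=\sum_{i,j=0}^{d-1}[\,i+j,\ D-i-j\,]. \tag{7}$$
It results from applying the linear map $\xi^i\zeta^j\mapsto v_iv_j$ to
$$(\xi^d-\zeta^d)^2=(\xi-\zeta)^2\Big(\sum_{i=0}^{d-1}\xi^i\zeta^{d-1-i}\Big)^2 .$$

Next we realize quadratic forms as inner products of matrices. Choose symmetric $p\times p$ matrices $F_0,\dots,F_D$ in one of two ways:

- *Dense:* the $F_i$ are distinct matrices $E_{jl}+E_{lj}$ with $j<l$. This requires $2d-1\le\binom p2$.
- *Split:* $d=2$, $p=6$ and $F_i=E_{2i+1,2i+1}-E_{2i+2,2i+2}$.

In both cases the $F_i$ have disjoint supports, $\operatorname{tr}F_i=0$, $\|F_i\|_F^2=2$ and $\|F_i\|_2=1$.

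Consider a form $q=\sum_{i=0}^D\sum_{j=1}^Dc_{ij}[i,j]$ with integer $c_{ij}$. Its *carrier* is the pair of matrices of order $2p$
$$X=2I_p\otimes M_0+\sum_iF_i\otimes M_i,\qquad Y=I_p\otimes\operatorname{adj}M_0+\sum_{i,j}c_{ij}\,F_i\otimes\operatorname{adj}M_j. \tag{8}$$
It satisfies
$$\langle X,Y\rangle=2\big(p\,[0,0]+q\big). \tag{9}$$
A split carrier is a direct sum of six pairs of order two.

### 4.3. Construction of amplifiers

Take $J\ge1$ *stages*. Stage $\ell$ has its own parameters $d_\ell,p_\ell$, a dense or split choice of the $F_i$, and a vector $v^{(\ell)}\in\mathbb R^{2d_\ell+1}$. Put $\rho_\ell=3p_\ell+1$ and $\rho_{J+1}=0$. In stage $\ell$ define
$$q_3=-\rho_{\ell+1}[\widehat M,\widehat M]-[D,D]-[0,D]-q_1-q_2 .$$
By (7) and the symmetry of $[i,j]$, this form has a carrier.

Each stage has six *pieces*. They are the three pairs
$$(2M_0,\operatorname{adj}M_0),\qquad(2M_D,\operatorname{adj}M_D),\qquad(2M_0,\operatorname{adj}M_D),$$
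and the carriers of $q_1$, $q_2$ and $q_3$. By (9), the inner products of these six pairs sum to
$$2\rho_\ell[M_0,M_0]-2\rho_{\ell+1}[\widehat M,\widehat M]. \tag{10}$$

A *placement* puts the pieces of all stages on disjoint principal submatrices of $\mathbb S_\circ$, subject to two rules:

- Each piece lies within one block, except that the six parts of a split carrier may lie in different blocks.
- Two different pieces may meet the same block only if both carry a form $q_2$ or both carry a form $q_3$.

**Proposition 4.1.** *If a placement exists, then there is a $\gamma$-amplifier with $\gamma=2d_1\cdots d_J$.*

**Proof.** *Step 1: linking the stages.* Impose the linear relations
$$\big(v_0^{(1)},v_1^{(1)}\big)=(h^2,h)\,v_2^{(1)},\qquad M_0^{(\ell+1)}=\widehat M^{(\ell)}\quad(\ell<J).$$
The free variables are $v_2^{(1)}$ and the $v_i^{(\ell)}$ with $i\ge3$. Collect them in a vector $z$. Every $v_i^{(\ell)}$ is a coordinate of $z$ multiplied by $1$, $h$ or $h^2$.

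Let $Az,Bz\in\mathbb S_\circ$ be the matrices formed by the first and second members of the pieces, with zeros elsewhere. The sums (10) telescope, and $M_0^{(1)}$ is singular. Hence
$$\langle Az,Bz\rangle=0\quad\text{for all }z. \tag{11}$$

The first member of a dense carrier contains each $M_i$ as a submatrix. That of a split carrier contains $M_0$ and each $2M_0+M_i$. So $A$ has an integer left inverse $R$, each coordinate of $RX$ being an entry of $X$ or an entry minus twice another. Put $P=\mathrm{Id}-AR$, so that $PA=0$. Let $V\in\mathbb S_\circ$ be such that $\langle V,X\rangle$ is the coordinate $v_{2d_J}^{(J)}$ of $RX$. Then $\|V\|_F\le3$. Define
$$\mathcal A=2\big(BR-R^*B^*P+P^*P+\langle V,\cdot\rangle V\big).$$
Using (11), we find
$$\langle X,\mathcal A(X)\rangle=2\|PX\|_F^2+2\langle V,X\rangle^2,\qquad\mathcal A(Az)=2Bz+2v_{2d_J}^{(J)}V. \tag{12}$$
In particular, $\mathcal A$ is monotone.

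*Step 2: size of the data.* The map $B^*$ is integral, while $R^*$, $P^*$ and $V$ have denominators at most two. So $\mathcal A$ has integer coefficients.

A placement forces $n\ge24$, $\rho_\ell\le n$ and $d_\ell\le n^2$. By (7), each carrier therefore has
$$\sum|c_{ij}|\le nd_\ell^2+4d_\ell\le h .$$
It follows that $\|A\|\le3nh^2$, $\|B\|\le2nh^3$ and $\|R\|\le3n$. Since $3n\le h^{1/4}$, we obtain $\|P\|\le2h^{5/2}$ and
$$\|\mathcal A\|\le2(h^{7/2}+2h^6+4h^5+9)\le h^7 .$$

*Step 3: the Cartesian P-property.* Suppose that $\langle X_\nu,\mathcal A_\nu(X)\rangle\le0$ for all $\nu$. By (12), all these products vanish, $X=Az$ with $z=RX$, $v_{2d_J}^{(J)}=0$, and $\mathcal A(X)=2Bz$.

The first four pieces of each stage share no block with any other piece. Hence $[0,0]=[D,D]=[0,D]=q_1=0$ in every stage. Summing over the blocks that contain carriers of $q_2$ gives $\sum_\ell q_2^{(\ell)}=0$. By Lemma 4.3, every term of this sum is zero, and every $v^{(\ell)}$ has one of the two forms listed there.

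In either form, $v^{(\ell)}_{2d_\ell}=0$ implies $v_i^{(\ell)}=0$ for all $i\ge1$. For $\ell>1$ this includes $v_2^{(\ell)}=v_{2d_{\ell-1}}^{(\ell-1)}$. Downward induction from $\ell=J$ gives $z=0$, and so $X=0$.

*Step 4: the approximate solution.* Put $s_1=1/h$ and $s_{\ell+1}=s_\ell^{d_\ell}$. The values $v_i^{(\ell)}=s_\ell^{\,i}$ satisfy the relations of Step 1. Let $z^*$ be the corresponding vector of free variables.

In a stage with $s=s_\ell$, we have $M_i=s^iM_0$, where $M_0\succeq0$ has rank one. Thus (8) becomes
$$X=\Big(2I_p+\sum_is^iF_i\Big)\otimes M_0,\qquad Y=\Big(I_p+\sum_{i,j}c_{ij}s^jF_i\Big)\otimes\operatorname{adj}M_0 .$$
Both matrices are positive semidefinite, because $\sum_is^i\le2$ and $\sum|c_{ij}|s^j\le hs\le1$. Moreover $2\operatorname{tr}Y=\operatorname{tr}X\ge2p\ge6$. The three pairs of order two are also positive semidefinite and satisfy $2\operatorname{tr}Y\le\operatorname{tr}X$.

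Let $t=\operatorname{tr}(Az^*)\ge6$, and put $U=Az^*/t$ and $W=2Bz^*/t$. Then $U,W\succeq0$ and $\operatorname{tr}W\le\operatorname{tr}U=1$, while $\langle U,W\rangle=0$ by (11). At $z^*$ we have $v_{2d_J}^{(J)}=h^{-\gamma}$. So (12) gives $\|\mathcal A(U)-W\|_F\le6h^{-\gamma}/t\le h^{-\gamma}$. ∎

For $r\ge6$, let $d(r)$ be the largest $d$ with $2d-1\le\binom{\lfloor r/2\rfloor}2$. A dense carrier with this $d$ fits in a block of order $r$. We have $d(r)\ge2$ and $d(r)\ge(r-1)(r-3)/16$, so
$$d(r)\ge\max\{2,\ r^2/40\}\ge r^{1/4}. \tag{13}$$

**Proposition 4.2.** *Every block structure with $n\ge4$ admits a $\gamma$-amplifier with $\gamma\ge\max\{2,(n\Pi)^{1/63}\}$.*

**Proof.** We place pieces only in blocks $2,\dots,m$. Let $r_1\ge r_2\ge\cdots$ be those of their orders that are at least $6$, and let $\Pi'$ be their product. The $\ell$th complete group of six such blocks holds a dense stage with $d=d(r_{6\ell})$. Since $\prod_\ell r_{6\ell}^6\ge\Pi'/n^5$, inequality (13) shows that the product of these values of $d$ is at least $\max\{1,(\Pi'/n^5)^{1/24}\}$.

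Suppose that $m''$ of the blocks $2,\dots,m$ have orders between $2$ and $5$, with product $\Pi''\le5^{m''}$. Each group of $21$ of them holds a split stage. Since $2^7\ge5^3$,
$$2\cdot2^{\lfloor m''/21\rfloor}\ge2^{m''/21}\ge(\Pi'')^{1/49}.$$

Using all these stages together gives $\gamma_1:=2\prod_\ell d_\ell\ge(\Pi/n^6)^{1/49}$. If there is no stage, this inequality holds with $\gamma_1=2\le n-2$. In either case, Proposition 4.1 or Lemma 4.2 provides an amplifier with $\gamma=\max\{\gamma_1,n-2\}$. Finally, $(n-2)^2\ge n$ gives $\gamma^{63}\ge\gamma_1^{49}(n-2)^{14}\ge n\Pi$. ∎

## 5. Main results and examples

**Theorem 5.1.** *Let $n\ge4$, $H\ge n^{48}$ and $k\ge1$. Let $\alpha_{\min}$ be the least value of $\alpha(\mathcal L)$ among Cartesian P transformations on $\mathbb S$ of height at most $H$. Then both*
$$\frac{\log C_k(H)}{k\log H}\qquad\text{and}\qquad\frac{\log(1/\alpha_{\min})}{\log H}$$
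*lie between $\frac1{20}(n\Pi)^{1/63}$ and $16n^2\Omega\le16n^2\Pi^4$. The lower bounds remain valid when $\mathcal L$ is required to be monotone.*

**Proof.** In Theorem 3.1 we have $\overline K\le H^{8n^2\Omega}$, and $k+1\le2k$. This gives the upper bounds.

For the lower bounds, take $h=\lfloor H^{1/8}\rfloor$. Then $h\ge n^6$ and $h\ge H^{1/10}$. A $\gamma$-amplifier therefore gives $K\ge H^{\gamma/20}$ in Theorem 4.1. The second instance there shows that $C_k(H)\ge K^k$ and $\alpha_{\min}\le1/K$. Now use Proposition 4.2. ∎

**Corollary 5.1.** *Consider a family of block structures with $n\ge4$, the power penalty, and any $k\ge1$. The following are equivalent.*

1. *For all $H$ and all Cartesian P instances of height at most $H$, some $\lambda$ with $\log\lambda$ polynomially bounded in $n$ and $\log H$ gives $\|X_\lambda-X^*\|_F\le1$.*
2. *$\Pi$ is polynomially bounded in $n$.*

**Proof.** If $\Pi$ is polynomially bounded, take $\lambda=\overline K^2$ in Theorem 3.1. Conversely, take $H=n^{48}$. The second instance of Theorem 4.1 requires $\lambda\ge K$, and $\log K\ge\frac1{20}(n\Pi)^{1/63}\log H$. ∎

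The condition holds for P-matrix LCPs, where $\Pi=1$, and for strongly monotone SDLCPs with one block, where $\Pi=n$. It continues to hold for a bounded number of large blocks, together with $O(\log n)$ blocks of bounded order and any number of scalar blocks.

**Example 5.1** (blocks of order two). Let $m\ge22$ and $n_1=\dots=n_m=2$, and take $H=n^{48}$, so that the entries have $O(\log m)$ bits. Split stages give $\gamma=2^{\lceil m/21\rceil}$. Hence there is a monotone Cartesian P instance on which the power penalty has error greater than one whenever
$$\lambda<H^{\,2^{m/21}/20},$$
for every $k\ge1$. A scheme that starts at $\lambda=2$ and doubles $\lambda$ needs exponentially many rounds in $m$ on this instance. Theorem 3.1 shows that $2^{O(m)}$ rounds always suffice at this height.

**Example 5.2** (sharpness of the upper bound). Let $r\ge6$. Take a first block of order one, $r$ blocks of order $r$, $3r$ blocks of order two, and two blocks of order $r^2$. Use $r$ dense stages with $d=d(r)$ and $p=\lfloor r/2\rfloor$. The pairs of order two and the carriers of $q_1$ receive separate blocks. All carriers of $q_2$ share one of the two large blocks, and all carriers of $q_3$ share the other. This is a placement, so (13) gives $\gamma\ge(r^2/40)^r$. Thus
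$$\log\gamma\ge2r\log r-O(r),\qquad\log(n^2\Omega)=2r\log r+O(r),\qquad\log\Pi=r\log r+O(r).$$
By the proof of Theorem 5.1, as $r\to\infty$,
$$\frac{\log C_k(H)}{k\log H}=(n^2\Omega)^{1-o(1)}=\Pi^{2+o(1)},$$
uniformly in $H\ge n^{48}$ and $k\ge1$. Hence $n^2\Omega$ cannot be replaced by $(n^2\Omega)^{1-\delta}$ in Theorem 3.1 for any fixed $\delta>0$.

We have not determined the exact exponent for every block structure, in particular for blocks of equal order. Our lower bounds concern the equations (2) and the modulus $\alpha(\mathcal L)$. They do not rule out efficient algorithms of other kinds.
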